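# A universal strong law for nearest neighbor regression from ergodic data whose mixing coefficients need not tend to zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** Walk proved that the $k_n$-nearest neighbor regression estimate with $k_n\sim cn^\beta$, $0<\beta<1$, is strongly consistent at almost every point if the observations are independent and identically distributed and $E|Y|<\infty$. We prove the same for every stationary ergodic sequence with $E|Y|<\infty$ whose strong mixing coefficients satisfy $\alpha(n)<\beta/4$ for at least one $n$. For $k_n\sim n/\log n$ it suffices that one coefficient is below the trivial bound $1/4$. An example shows that the threshold must depend on $\beta$ and that $\beta/4$ is optimal up to a factor smaller than $\pi$.

*AMS subject classification:* 62G08; 60F15; 60G10

*Keywords:* Conditional expectation; Nearest neighbor regression estimation; Strong universal pointwise consistency; Ergodic sequence; Mixing coefficient

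## 1 Introduction

Let $(X_t,Y_t)$, $t\in\mathbb Z$, be a strictly stationary sequence of copies of a random vector $(X,Y)$ in $\mathbb R^d\times\mathbb R$ with $E|Y|<\infty$. Write $\mu$ for the distribution of $X$ and $m(x)=E(Y|X=x)$. We ask whether an estimate $m_n$, based on the observations with indices $1,\dots,n$, satisfies
$$\text{almost surely}\quad m_n(x)\to m(x)\quad\text{for $\mu$-almost all }x,\tag{1}$$
with no further assumption on the distribution of $(X,Y)$.

For independent observations, Devroye [6] obtained (1) for bounded $Y$, and Kozek *et al.* [14] and Algoet and Györfi [1] obtained it for integrable $Y$ and modified estimates. Walk [19], answering a question in Györfi *et al.* [9], proved (1) for integrable $Y$ and the ordinary $k_n$-nearest neighbor estimate, with $k_n$ nondecreasing and $k_n\sim cn^\beta$. For recent work on the independent case, concerning mean squared error in metric spaces, see [10].

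For dependent observations, the results known to us assume a rate of mixing or a special structure. Local averaging under mixing conditions is studied by Boente and Fraiman [2], Irle [12] and Walk [20], and nearest neighbor radii under polynomial mixing by Gao *et al.* [8]. Yakowitz [21] and Sancetta [17] treat Harris recurrent Markov chains. Some restriction on the dependence is unavoidable, since by Nobel [16] no estimate is consistent for all ergodic sequences.

We show that Walk's theorem remains true, still under $E|Y|<\infty$ alone, for every ergodic sequence with $\alpha(n)<\beta/4$ for some $n$ (Theorem 1). This covers all strongly mixing sequences, however slowly they mix, and also sequences that are not strongly mixing. A single choice of $(k_n)$ works for all ergodic sequences except those with $\alpha(n)=1/4$ for every $n$ (Corollary 1). Theorem 2 shows that the threshold $\beta/4$ has the right order.

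The Efron–Stein inequality used in [19] requires independence, and truncating single responses does not control clusters of observations. We truncate whole time blocks instead, by a convex minimization (Lemma 7), and sum the resulting errors over all time scales by a supermartingale argument (Lemma 8). Dependence enters through a correlation inequality for ergodic sequences (Lemmas 3–5).

Several ingredients are borrowed. Lemma 2 rests on Stone's [18] cone argument. Lemma 4 combines the Gaussian relation between correlation and $\alpha$ of Kolmogorov and Rozanov [13] with a subsequence central limit argument as in Chatterji [4]. For strongly mixing sequences it follows from Dehling and Philipp [5]; compare also the two-part mixing condition in Bradley [3, Section 2.4]. Lemma 6 uses the power weights of Helson–Szegő theory [11]. The final monotonicity argument is Etemadi's [7], as in [19].

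## 2 Results

For $n\ge2$ and $k_n\in\{1,\dots,n-1\}$, the $k_n$-nearest neighbor ($k_n$-NN) estimate is
$$m_n(x)=\frac1{k_n}\sum_{t=1}^nY_t\,\mathbf 1[X_t\text{ is among the $k_n$ NNs of $x$ in }\{X_1,\dots,X_n\}],\tag{2}$$
with Euclidean distance. Both tie-breaking rules of [19] are admitted. *Tie-breaking by indices* prefers the smaller index. *Purely random tie-breaking* prefers the smaller value of $|V_t-V|$, where $V$ and the $V_t$ are independent, uniform on $[0,1]$ and independent of the data.

Let $\mathcal F_{\le s}$ and $\mathcal F_{\ge s}$ be generated by the pairs $(X_t,Y_t)$ with $t\le s$ and $t\ge s$, respectively, and set
$$\alpha(n)=\sup\{|P(A\cap B)-P(A)P(B)|:\ A\in\mathcal F_{\le0},\ B\in\mathcal F_{\ge n}\}.$$
These coefficients are nonincreasing and never exceed $1/4$. Strong mixing means that their limit $\alpha_\infty$ is zero.

**Theorem 1.** Let $0<\beta<1$, and assume that for some $c<\infty$
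$$\frac{k_n}n\to0,\qquad \frac1c\Big(\frac Nn\Big)^\beta\le\frac{k_N}{k_n}\le c\,\frac Nn\quad(2\le n\le N).\tag{3}$$
Let $(X_t,Y_t)$ be stationary and ergodic with $E|Y|<\infty$ and
$$\alpha(n)<\beta/4\quad\text{for some }n.\tag{4}$$
Then the estimate (2) satisfies (1) under either tie-breaking rule.

**Remark 1.** Condition (3) holds whenever $k_n/n^\beta$ is bounded away from $0$ and $\infty$. Independent observations have $\alpha(1)=0$, so Theorem 1 contains the theorem of [19]. Every stationary strongly mixing sequence is ergodic and satisfies (4) for all $\beta$.

A sequence $k_n\sim n/\log n$ satisfies (3) for every $\beta\in(0,1)$. This gives the following.

**Corollary 1.** If $k_n\sim n/\log n$, then (1) holds for every stationary ergodic sequence with $E|Y|<\infty$ and $\alpha(n)<1/4$ for some $n$.

**Remark 2.** The last assumption cannot be removed, whatever estimate is used. Nobel [16] showed that no measurable regression procedure is weakly consistent for all stationary ergodic sequences with values in $[0,1]^2$. For estimates clipped to $[0,1]$, (1) would imply weak consistency by dominated convergence.

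**Theorem 2.** Let $0<\beta<1$ and $\rho_\beta=\Gamma(\frac{1+\beta}2)^2/\Gamma(\beta)$. Then $\rho_\beta<\min\{1,\pi\beta\}$. There is a stationary ergodic sequence with $d=1$, $|Y|\le1$ and $\alpha(1)\le\rho_\beta/4$ such that, for every $k_n=O(n^\beta)$ and either tie-breaking rule, $m_n(x)$ fails to converge to $m(x)$ in probability on a set of positive $\mu$-measure.

**Remark 3.** For $k_n\sim cn^\beta$, the best threshold in (4) therefore lies between $\beta/4$ and $\rho_\beta/4$. We do not determine its exact value. By Theorem 1, the sequence of Theorem 2 is not strongly mixing, although Corollary 1 applies to it.

## 3 Proofs

Lemmas 1 and 2 are geometric, Lemmas 3–6 deal with dependence, and Lemmas 7–9 establish a strong law for time blocks. The assumptions of Theorem 1 are in force until its proof is complete. Fix $b$ and $\rho$ with
$$4\alpha_\infty<b<\beta,\qquad \rho_0:=\sin(2\pi\alpha_\infty)<\rho<\sin(\pi b/2).$$

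For $0<p<1$, let $B(x,p)$ be the open ball centered at $x$ with the largest radius for which its $\mu$-measure is at most $p$. This radius is a $1$-Lipschitz function of $x$. If $\mu\{x\}>p$, the ball is empty.

**Lemma 1.** Let $f\in L_1(\mu)$. For $\mu$-almost all $x$ with $\mu\{x\}=0$,
$$\frac1p\int_{B(x,p)}f\,d\mu\to f(x)\qquad(p\to0).$$

**Proof.** Call a Borel set *simple* if every sphere either contains it or meets it in a $\mu$-null set. Every Borel set $A$ of positive measure has a simple subset of positive measure. Indeed, if $A$ is not simple, intersect it with a sphere that violates the definition, and repeat. The polynomial defining a new sphere does not vanish identically on the current set, whereas the earlier ones do. These polynomials are thus linearly independent in the span of $1,z_1,\dots,z_d,\|z\|^2$, so the procedure stops. By exhaustion, countably many simple sets cover $\mu$-almost all of $\mathbb R^d$.

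A sphere of positive radius centered at a point of a simple set $A$ does not contain $A$, and so meets $A$ in a null set. The differentiation theorem (see [9, Section 24.2]) states that, for integrable $g$ and almost all $x$, the $\mu$-average of $|g-g(x)|$ over closed balls shrinking to their center $x$ tends to zero. Taking $g=\mathbf 1_A$, we see that for almost all $x$ the ratio of the measures of the open and the closed ball tends to one.

If $x$ is in the support of $\mu$ and is not an atom, the radius of $B(x,p)$ is positive and tends to zero with $p$. Moreover $p$ lies between the measures of $B(x,p)$ and its closure. The differentiation theorem with $g=f$ completes the proof. □

Partition $\mathbb R^d$ into finitely many Borel sets, say $\gamma$ of them, such that two nonzero vectors in the same set form an angle of at most $\pi/3$. For one such set $C$ define the *sector*
$$S(x,p)=\{z\in B(x,p):x-z\in C\}.$$
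The $\gamma$ sectors partition $B(x,p)$.

**Lemma 2.**

a) For each $z$, $\mu\{x:z\in S(x,p)\}\le p$ and $\mu\{x:z\in B(x,p)\}\le\gamma p$.

b) If $S(x,p)\cap S(x',p')\ne\emptyset$, for the same $C$, then $x\in B(x',p')$ or $x'\in B(x,p)$.

**Proof.** If $x-z,\,x'-z\in C$ and $\|x-z\|\le\|x'-z\|$, then $\|x-x'\|\le\|x'-z\|$. This gives b). It also shows that, for each $x'$ in $A=\{x:z\in S(x,p)\}$, the set $\{x\in A:\|x-z\|\le\|x'-z\|\}$ lies in $B(x',p)$. An increasing sequence of such sets exhausts $A$, so $\mu(A)\le p$. Summation over $C$ gives the second bound. □

We work on the canonical sequence space with shift $T$.

**Lemma 3.** Up to null sets, $\bigcap_n\mathcal F_{\le-n}$ and $\bigcap_n\mathcal F_{\ge n}$ are the same $\sigma$-field $\mathcal T$. It is generated by a finite partition $\Omega_1,\dots,\Omega_q$ that $T$ permutes cyclically.

**Proof.** Let $A$ belong to the past tail field. Approximate $A$ by an event $A'$ depending on finitely many coordinates, and shift both until $A'$ belongs to $\mathcal F_{\ge n}$. The shifted $A$ still belongs to $\mathcal F_{\le0}$. Hence $P(A)(1-P(A))\le\alpha_\infty<1/4$.

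The past tail field thus has no event of probability $1/2$, so it has an atom. The shifts of this atom are atoms of equal probability, hence finite in number, and by ergodicity they cover the space. They are invariant under a power of $T$, so the same approximation puts them in the future tail field. Reversing time finishes the proof. □

For vectors in a separable real Hilbert space put
$$D(u,v)=\langle u,v\rangle-\frac\rho2\big(\|u\|^2+\|v\|^2\big),$$
and define $D_0$ in the same way with $\rho_0$. Call a pair $(U^-,U^+)$ of random vectors *$n$-separated* if, for some $t$, $U^-$ depends only on observations with index at most $t-n$, and $U^+$ only on those with index at least $t+n$.

**Lemma 4.** There are $\delta_n\to0$ such that $ED_0(U^-,U^+)\le\delta_n$ for all $n$-separated Hilbert space valued pairs with $\|U^\pm\|\le1$ and $E(U^\pm|\mathcal T)=0$.

**Proof.** In the first step we treat real variables. Let $\delta_n'\ge0$ be the corresponding supremum, which is nonincreasing in $n$, and suppose that it does not tend to zero. Then there are $\delta>0$ and pairs $Z_n=(U_n^-,U_n^+)$ as in the lemma, with $t=0$, such that $ED_0(U_n^-,U_n^+)\ge\delta$.

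For $f\in L_2$, both $E(f|\mathcal F_{\le-n})$ and $E(f|\mathcal F_{\ge n})$ converge in $L_2$ to $E(f|\mathcal T)$. Therefore $Z_n\to0$ weakly in $L_2$. Along a subsequence, the matrices $Z_nZ_n^\top$ converge weakly to a bounded random matrix $\Theta$. Its mean $\Sigma$ is positive semidefinite and satisfies
$$\Sigma_{12}\ge\frac{\rho_0}2(\Sigma_{11}+\Sigma_{22})+\delta.$$
So $\Sigma$ has a positive diagonal and a correlation coefficient $\rho_1>\rho_0$.

Consider $Z^{(N)}=N^{-1/2}\sum_{s=1}^NZ_{n_s}\circ T^s$. For fixed $v\in\mathbb R^2$, its characteristic function differs by $O(N^{-1/2})$, uniformly in the $n_s$, from
$$E\prod_{s=1}^N\Big(1+\frac{i\,v^\top Z_{n_s}}{\sqrt N}-\frac{(v^\top Z_{n_s})^2}{2N}\Big)\circ T^s.$$
Let $n_N,n_{N-1},\dots,n_1$ tend to infinity along the subsequence, one after the other. The coefficients of this polynomial in $v$ converge to those of
$$E\prod_{s=1}^N\Big(1-\frac{v^\top\Theta v}{2N}\Big)\circ T^s.$$
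Choose $n_s\ge2N$ so that the two polynomials differ by at most $1/N$ for $\|v\|\le N$. By the ergodic theorem and bounded convergence, the second tends to $\exp(-v^\top\Sigma v/2)$ as $N\to\infty$. Thus $Z^{(N)}$ converges in distribution to the centered normal law with covariance $\Sigma$.

The two coordinates of $Z^{(N)}$ are $N$-separated. The normal quadrant probability equals $\frac14+\frac1{2\pi}\arcsin\rho_1$. Hence $\alpha_\infty\ge\frac1{2\pi}\arcsin\rho_1>\alpha_\infty$, a contradiction.

In the second step we treat vectors. By projection we may assume finite dimension. For an independent standard normal vector $G$,
$$ED_0(U^-,U^+)=ED_0(\langle G,U^-\rangle,\langle G,U^+\rangle).$$
For fixed $G$, clip $\langle G,U^\pm\rangle$ to $[-y,y]$ and subtract the conditional mean given $\mathcal T$. The resulting variables are $n$-separated and bounded by $2y$. In $L_2$ of the joint law they have norm at most one, and they differ from $\langle G,U^\pm\rangle$ by at most $\|(|G_1|-y)^+\|_2$. Therefore
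$$ED_0(U^-,U^+)\le4y^2\delta_n'+4\|(|G_1|-y)^+\|_2.$$
The infimum over $y>0$ tends to zero as $n\to\infty$. □

Now add a second copy $(X_t^*,Y_t^*)$ of the data, using the joint law
$$\frac1q\sum_{i=1}^qP_i\otimes P_i,\qquad P_i=P(\,\cdot\,|\Omega_i).$$
This law is invariant under the simultaneous shift and under exchange of the copies. From now on "observations" refers to both copies. A random vector is *odd* if exchanging the copies changes its sign.

**Lemma 5.** There are $\varepsilon_n\to0$ and $c_1<\infty$ such that, for every $n$-separated pair of odd Hilbert space valued vectors and every event $G$,
$$E\big[\mathbf 1_G\min\{2,D(U^-,U^+)\}\big]\le\varepsilon_n+c_1P(G^c).$$

**Proof.** First let $\|U^\pm\|\le1$. Under $P_i\otimes P_i$ the vectors are centered. Write $U^\pm=U_1^\pm+U_2^\pm$, where $U_1^\pm$ is the integral of $U^\pm$ over the second copy. By orthogonality, the mean of $D_0(U^-,U^+)$ is the sum of the corresponding means for the two parts.

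Multiplication by $\mathbf 1_{\Omega_i}$ shows that Lemma 4 holds for centered vectors under $P_i$, with bound $q\delta_n$. Apply this to $U_1^\pm$ and, with the first copy fixed, to $U_2^\pm/2$. We obtain
$$ED_0(U^-,U^+)\le5q\delta_n.\tag{5}$$

For general vectors put $R^2=4/(\rho-\rho_0)$, $\lambda_u=\min\{1,R/\|u\|\}$ and $\hat u=\lambda_uu$. Since $(\lambda_u-\lambda_v)(\lambda_u\|u\|^2-\lambda_v\|v\|^2)\le0$, we have $D(\hat u,\hat v)\ge\lambda_u\lambda_vD(u,v)$. Consequently
$$D_0(\hat u,\hat v)\ge\lambda_u\lambda_vD(u,v)+\frac{\rho-\rho_0}2\big(\|\hat u\|^2+\|\hat v\|^2\big)\ge\min\{2,D(u,v)\},$$
because the second summand is at least $2$ unless $\lambda_u=\lambda_v=1$. Also $D_0(\hat u,\hat v)\ge-2R^2$. The vectors $\hat U^\pm/R$ are odd, so (5) gives the assertion with $\varepsilon_n=5qR^2\delta_n$ and $c_1=2R^2$. □

**Lemma 6.** There are $c_0>0$ and real numbers $a_1,a_2,\dots$ such that, for all $M$ and all Hilbert space vectors $u_1,\dots,u_M$,
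$$c_0M^{-b}\Big\|\sum_{t=1}^Mu_t\Big\|^2\le\frac12\sum_{t=1}^M\|u_t\|^2+\sum_{t=1}^MD(u_t^-,u_t^+),$$
where $u_t^-=\sum_{s<t}a_{t-s}u_s$ and $u_t^+=\sum_{s>t}a_{s-t}u_s$.

**Proof.** The function $f(z)=z(1-z)^{-(1-b)/2}=\sum_{s\ge1}f_sz^s$ has real, square summable coefficients. Define $v_t^\pm$, $t\in\mathbb Z$, like $u_t^\pm$ with $f_s$ in place of $a_s$. With $\tilde u(\omega)=\sum_su_se^{is\omega}$ and $f=f(e^{i\omega})$, Parseval's identity gives
$$\sum_{t\in\mathbb Z}D(v_t^-,v_t^+)=\frac1{2\pi}\int_{-\pi}^\pi\big(\operatorname{Re}f^2-\rho|f|^2\big)\|\tilde u\|^2\,d\omega.$$
For $t\notin\{1,\dots,M\}$ one of $v_t^\pm$ vanishes, so those terms are nonpositive.

We have $|\arg f^2|\le2|\omega|+(1-b)\pi/2$ and $\cos((1-b)\pi/2)>\rho$. Since $f$ is bounded outside any neighborhood of $\omega=0$, there are $\delta,c'>0$ with
$$\operatorname{Re}f^2-\rho|f|^2\ge\delta|f|^2-c'.$$
Further, $\sum_tu_t=\frac1{2\pi}\int\tilde u(\omega)\sum_{s=1}^Me^{-is\omega}\,d\omega$. The Cauchy–Schwarz inequality yields
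$$\Big\|\sum_tu_t\Big\|^2\le\frac1{2\pi}\int|f|^2\|\tilde u\|^2d\omega\cdot\frac1{2\pi}\int\min\{M,\pi/|\omega|\}^2|\omega|^{1-b}d\omega,$$
and the last factor is at most $c''M^b$. Hence
$$\frac\delta{c''}M^{-b}\Big\|\sum_tu_t\Big\|^2\le c'\sum_t\|u_t\|^2+\sum_{t=1}^MD(v_t^-,v_t^+).$$
Divide by $2c'$ and set $a_s=f_s/\sqrt{2c'}$. □

For Lemmas 7–9 fix an integer $M\ge2$ and put $\theta=c_0M^{-b}$. Call a sequence $(p_j)_{j\ge1}$ in $(0,1)$ *admissible* if
$$p_j\downarrow0\quad\text{and}\quad\theta\kappa_{j+1}\ge2\kappa_j,\qquad\text{where }\kappa_j=M^jp_j.\tag{6}$$
Fix such a sequence and one set $C$, and write $B_j(x)=B(x,p_j)$ and $S_j(x)=S(x,p_j)$.

Let $\sigma_0,\sigma_1,\dots$ be independent digits, uniform on $\{0,\dots,M-1\}$ and independent of the observations. Put $o_j=\sum_{i<j}\sigma_iM^i$. The *blocks of generation $j$* are
$$I_{j,a}=\{t\in\mathbb Z:aM^j\le t+o_j<(a+1)M^j\},\qquad a\in\mathbb Z.$$
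Each block of generation $j+1$ consists of $M$ blocks of generation $j$, its *children*. The block $I_j:=I_{j,0}$ contains $0$. The joint law of the observations and the block system is shift invariant.

Let $\mathcal G_j$ be generated by $\sigma_j,\sigma_{j+1},\dots$ and by the whole sequence of observations, reindexed so that the left end of $I_j$ is the origin. These $\sigma$-fields decrease, and by stationarity $\mathcal G_j$ is independent of $\sigma_0,\dots,\sigma_{j-1}$. Thus, given $\mathcal G_j$, the position of $0$ in $I_j$ is uniform. Given $\mathcal G_{j+1}$, the block $I_j$ is a uniformly chosen child of $I_{j+1}$.

We now define the truncation, which depends on two integers $1\le J\le L$. Let $H$ be the $L_2$ space on $\mathbb N\times\mathbb R^d$ for counting measure times $\mu$. For $j\ge J$ and $z\in\mathbb R^d$ define $\psi_j(z)\in H$ by
$$\psi_j(z)(l,x)=\Big(\frac{2^{j-l}}{\kappa_jp_l}\Big)^{1/2}\mathbf 1[l\ge\max\{j,L\},\ z\in S_l(x)].$$
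Lemma 2a and (6) give, for all $z$ and all finite linear combinations,
$$\|\psi_j(z)\|^2\le\frac2{\kappa_j}\,2^{j-\max\{j,L\}},\qquad\Big\|\sum_\tau y_\tau\psi_{j+1}(z_\tau)\Big\|^2\le\theta\Big\|\sum_\tau y_\tau\psi_j(z_\tau)\Big\|^2.\tag{7}$$

Put $(z_\tau,y_\tau)=(X_t,Y_t)$ for $\tau=(t,+)$, and $(z_\tau,y_\tau)=(X_t^*,-Y_t^*)$ for $\tau=(t,-)$. To each block $I$ of generation $j\ge J$ we assign weights $g_\tau(I)\in[0,1]$, $\tau\in I\times\{+,-\}$, by recursion on $j$. Let $g^0_\tau(I)=1$ if $j=J$. Otherwise let $g^0_\tau(I)$ be the weight of $\tau$ in the child that contains it. Then $g(I)$ minimizes
$$F_I(g)=\Big\|\sum_\tau g_\tau y_\tau\psi_j(z_\tau)\Big\|^2+\sum_\tau|y_\tau|(1-g_\tau)+\sum_\tau|y_\tau|\big(g_\tau^0(I)-g_\tau\big)^+$$
over the unit cube. The first term measures the discrepancy between the retained parts of the two copies. The second charges for discarded mass, and the third charges again for discarding mass that had been retained.

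Among the minimizers of this convex function take the one of least Euclidean norm. It is measurable, being the limit of the unique minimizers of $F_I(g)+\delta\|g\|^2$ as $\delta\downarrow0$.

Denote the three terms of $M^{-j}F_I(g(I))$ by $e(I)$, $h(I)$ and $r(I)$, in this order. Put
$$\phi(I)=e(I)+h(I),\qquad u(I)=M^{-j/2}\sum_\tau g_\tau(I)y_\tau\psi_j(z_\tau),\qquad w(I)=M^{-j}\sum_{t\in I}W_t,$$
where $W_t=|Y_t|+|Y_t^*|$. Thus $e(I)=\|u(I)\|^2$. For $j>J$ put
$$\xi(I)=r(I)+\frac1{2M}\sum_{I'\text{ child of }I}e(I').$$
Apply the notation of Lemma 6 to the vectors $u(I')$ of the children of $I$, ordered from left to right. This defines $u^-(I')$ and $u^+(I')$. Finally let
$$\zeta(I,x)=\frac1{\kappa_j}\sum_{t\in I}Y_t\mathbf 1[X_t\in S_j(x)],$$
and define $\zeta^*$ in the same way from the second copy.

**Lemma 7.** Let $I$ be a block of generation $j\ge J$.

a) $u(I)$ is an odd function of the observations with index in $I$, and $\phi(I)+r(I)\le2w(I)$.

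b) If $j>J$, then
$$\phi(I)+\xi(I)\le\frac1M\sum_{I'\text{ child of }I}\big[\phi(I')+D(u^-(I'),u^+(I'))\big].$$

c) If $j\ge L$, then
$$\int\min\{1,|\zeta(I,x)-\zeta^*(I,x)|^2\}\,\mu(dx)\le(8\gamma+9)\,e(I).$$

**Proof.** a) By induction, exchanging the copies exchanges the weights of $(t,+)$ and $(t,-)$. The inequality follows by comparison with $g=0$.

b) Comparison with $g=g^0(I)$ and (7) give
$$\phi(I)+r(I)\le\frac\theta M\Big\|\sum_{I'}u(I')\Big\|^2+\frac1M\sum_{I'}h(I').$$
Now apply Lemma 6.

c) Since $\kappa_j=M^jp_j$,
$$u(I)(j,x)=\frac1{\kappa_j}\sum_\tau g_\tau(I)y_\tau\mathbf 1[z_\tau\in S_j(x)].\tag{8}$$
Let $N$ be the set of $x$ such that $S_j(x)$ contains some $z_\tau$ with $y_\tau\ne0$ and $g_\tau(I)<1$. Outside $N$, (8) equals $\zeta-\zeta^*$. So the integral over $N^c$ is at most $e(I)$, and it remains to bound $\mu(N)$.

Let $x\in N$, with a corresponding $\tau$. Increasing $g_\tau$ lowers the second term of $F_I$ at rate $|y_\tau|$ and does not raise the third. Minimality therefore forces
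$$2M^{j/2}|\langle u(I),\psi_j(z_\tau)\rangle|\ge1.$$
By the Cauchy–Schwarz inequality, (7) and Lemma 2b,
$$1\le\frac8{p_j}\sum_{l\ge j}\int u(I)(l,x')^2\,\mathbf 1[x\in B_l(x')\text{ or }x'\in B_j(x)]\,\mu(dx').$$
For fixed $(l,x')$, the indicator has $\mu(dx)$-integral at most $p_l+\gamma p_j\le(\gamma+1)p_j$. Integration over $N$ gives $\mu(N)\le8(\gamma+1)e(I)$. □

For a block $I$ of generation at least $J$, let $A(I)$ be the sum of $\xi(I')$ over all blocks $I'\supsetneq I$.

**Lemma 8.** For every $\eta>0$ one can choose $J$ and $L$ so that
$$Er(I_J)+E\min\{1,A(I_J)\}\le\eta.$$

**Proof.** Write $\phi_j=\phi(I_j)$, $w_j=w(I_j)$, $\xi_j=\xi(I_{j+1})$ and $\Delta_j=D(u^-(I_j),u^+(I_j))$. Then $\phi_j$, $w_j$ and $\Delta_j$ are $\mathcal G_j$-measurable, and $\xi_j$ is $\mathcal G_{j+1}$-measurable. Lemma 7b reads
$$\phi_{j+1}+\xi_j\le E(\phi_j+\Delta_j\,|\,\mathcal G_{j+1}).\tag{9}$$
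By Lemma 7a and the definition of $u^\pm$,
$$\phi_j\le2Mw_{j+1},\qquad\xi_j\le3w_{j+1},\qquad|\xi_j/2-\Delta_j|\le c_2\xi_j,$$
where $c_2\ge1$ depends only on $M$ and $(a_s)$.

Let $\lambda\ge1$ and $\chi_j=\mathbf 1[\sup_{i>j}w_i\le\lambda]$. Put $\epsilon=c_3/\lambda$ with $c_3=1/(2c_2(3c_2+2M))$. On $\{\chi_j=1\}$ we have $\epsilon\phi_j\le1/2$, and $y=\epsilon(\xi_j/2-\Delta_j)$ satisfies $|y|\le1$. On this event,
$$(1-\epsilon\phi_j)e^y\le1-\epsilon\phi_j+y+|y|(|y|+\epsilon\phi_j)\le1-\epsilon(\phi_j+\Delta_j)+\epsilon\xi_j.\tag{10}$$
For $J\le j\le K$ define the nonnegative variables
$$\Psi_j=\chi_j(1-\epsilon\phi_j)\exp\Big(\epsilon\sum_{i=j}^{K-1}(\xi_i/2-\Delta_i)\Big).$$
Since $\chi_j$ is $\mathcal G_{j+1}$-measurable and $\chi_j\le\chi_{j+1}$, (9) and (10) give $E(\Psi_j|\mathcal G_{j+1})\le\Psi_{j+1}$ for $j<K$. Hence $E\Psi_J\le1$.

Put $U^\pm=\sqrt\epsilon\,(u^\pm(I_j))_{J\le j<K}\in H^{K-J}$, so that $D(U^-,U^+)=\epsilon\sum_{j=J}^{K-1}\Delta_j$. Given the digits, these vectors are odd. Moreover $U^-$ depends only on observations to the left of $I_J$, and $U^+$ only on those to its right. As $M^J\ge2J$, the pair is $J$-separated.

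On $G=\{\chi_J=1\}$, the inequalities $-\log\Psi_J\ge1-\Psi_J$ and $\log(1-\epsilon\phi_J)\ge-2\epsilon\phi_J$ give
$$\min\{2,D(U^-,U^+)\}\ge1-\Psi_J-2\epsilon\phi_J+\frac\epsilon2\min\Big\{1,\sum_{j=J}^{K-1}\xi_j\Big\},$$
the right-hand side being at most $2$. Integrate over $G$, apply Lemma 5 conditionally on the digits, and use $E[\mathbf 1_G(1-\Psi_J)]\ge-P(G^c)$. Letting $K\to\infty$, we obtain
$$E\min\{1,A(I_J)\}\le\frac{2\lambda}{c_3}\Big(\varepsilon_J+(c_1+2)P\big[\sup_{i\ge0}w_i>\lambda\big]\Big)+4E\phi_J.$$

Here $w_i=E(W_0|\mathcal G_i)$ is a reverse martingale that does not depend on $J$ or $L$. By Doob's inequality,
$$\lambda P\big[\sup_iw_i>\lambda\big]\le E\big[W_0;\ \sup_iw_i>\lambda\big]\to0\qquad(\lambda\to\infty).$$
Choose $\lambda$ to make this small, and then $J$ to make $\lambda\varepsilon_J$ small. For fixed $J$, comparison with $g=1$ and (7) show that $\phi_J+r(I_J)\to0$ as $L\to\infty$. This variable is dominated by $2w_J$, so its mean tends to zero as well. □

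**Lemma 9.** Let $Y\ge0$, and let $a\ge0$ be an integer. For $\mu$-almost all $x$, almost surely,
$$\zeta(I_{j,a},x)-\bar m_j(x)\to0,\qquad\text{where }\bar m_j(x)=\frac1{p_j}\int_{S_j(x)}m\,d\mu.$$

**Proof.** Take $\eta$, $J$ and $L$ as in Lemma 8. The variables $\zeta$ and $\zeta^*$ do not depend on this choice. Call a block $I$ *good* if $A(I)\le1$, and *bad* otherwise. Sub-blocks of a bad block are bad. The event that $I_j$ is good belongs to $\mathcal G_{j+1}$, and
$$P[I_J\text{ bad}]\le\eta,\qquad\sum_{j\ge J}\xi(I_{j+1})\mathbf 1[I_j\text{ good}]\le\min\{1,A(I_J)\}.$$
It follows that
$$\sum_{j\ge J}E[e(I_j);\,I_j\text{ good}]\le2\eta,\qquad Er(I_J)+\sum_{j\ge J}E[r(I_{j+1});\,I_j\text{ good}]\le\eta.\tag{11}$$

In the first step we show that, for almost all $x$,
$$\text{almost surely}\quad\zeta(I_{j,a},x)-\zeta^*(I_{j,a},x)\to0.\tag{12}$$
The probability that some $I_{j,a}$, $j\ge J$, is bad is at most $(a+1)\eta$. For $a=0$ this is clear. For $a\ge1$, consider the indicators that $t$ lies in a bad block of generation $J$. They form a stationary sequence with mean at most $\eta$. If $I_{j,a}$ is bad, their average over $1\le t\le(a+1)M^j$ is at least $1/(a+1)$. The maximal ergodic inequality gives the claimed bound.

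By shift invariance, the first bound in (11) also holds for the blocks $I_{j,a}$. Thus $\sum_je(I_{j,a})<\infty$ with probability at least $1-(a+1)\eta$. By Lemma 7c, and since $\eta$ is arbitrary,
$$\sum_j\int\min\{1,|\zeta(I_{j,a},x)-\zeta^*(I_{j,a},x)|^2\}\,\mu(dx)<\infty\quad\text{almost surely}.$$
Fubini's theorem gives (12).

In the second step we show that, for almost all $x$,
$$E|\zeta(I_j,x)-\zeta^*(I_j,x)|\to0.\tag{13}$$
For $\tau=(t,\pm)$, let $\pi_\tau$ be the supremum of $1-g_\tau(I)\mathbf 1[I\text{ good}]$ over all blocks $I\ni t$ of generation at least $J$. If $t=0$ and $I_J$ is good, then
$$\pi_\tau\le\sum_{j\ge J}\big(g^0_\tau(I_j)-g_\tau(I_j)\big)^+.$$
Given $\mathcal G_j$, the variable $\sum_{\tau=(0,\pm)}|y_\tau|(g^0_\tau(I_j)-g_\tau(I_j))^+$ has mean $r(I_j)$. So (11) yields
$$E\sum_{\tau=(0,\pm)}|y_\tau|\pi_\tau\le E[W_0;\,I_J\text{ bad}]+\eta=:\eta',$$
and $\eta'\to0$ as $\eta\to0$.

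The measure $E\sum_{\tau=(0,\pm)}|y_\tau|\pi_\tau\mathbf 1[z_\tau\in\cdot\,]$ therefore has a $\mu$-density $f$ with $\int f\,d\mu\le\eta'$. For $j\ge L$, (8) and the uniform position of $0$ in $I_j$ give
$$E|\zeta(I_j,x)-\zeta^*(I_j,x)|\le E\big[|u(I_j)(j,x)|;\,I_j\text{ good}\big]+\frac1{p_j}\int_{B_j(x)}f\,d\mu.$$
By (11), the first term is square summable in $j$ for almost all $x$. By Lemma 1, the second has upper limit at most $f(x)$ almost everywhere; at atoms it eventually vanishes. Hence the upper limit of the left-hand side has $\mu$-integral at most $\eta'$. This proves (13).

In the third step we remove the second copy. Given the digits and the cell $\Omega_i$, the two copies are independent and identically distributed. Under $P_i$, the means of any $q$ consecutive terms $Y_t\mathbf 1[X_t\in S_j(x)]$ add up to $qp_j\bar m_j(x)$. So the conditional mean of $\zeta(I_j,x)$ differs from $\bar m_j(x)$ by at most $qM^{-j}\bar m_j(x)$, which tends to zero almost everywhere by Lemma 1. By (13) and Jensen's inequality,
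$$E|\zeta^*(I_j,x)-\bar m_j(x)|\to0.$$
This mean is unchanged if we replace $I_j$ by $I_{j,a}$ and condition on the digits. Conditioning also on $\Omega_i$ multiplies it by at most $q$. Thus, with the digits and the first copy fixed, $\zeta^*(I_{j,a},x)-\bar m_j(x)\to0$ in probability. Together with (12) and Fubini's theorem, this proves the lemma. □

**Proof of Theorem 1.** Replacing $Y_t$ by $Y_t^+$, $Y_t^-$ or $1$ preserves ergodicity and does not increase $\alpha(n)$. So we may assume $Y\ge0$, and the lemmas also apply to the response $1$.

Put $p_j=\min\{k_n/n:2\le n\le M^j\}$ and $\kappa_j=M^jp_j$. By (3), $p_j\downarrow0$ and $k_{M^j}/c\le\kappa_j\le k_{M^j}$. Hence $\kappa_{j+1}/\kappa_j\ge c^{-2}M^\beta$. Since $b<\beta$, we can fix $M$ so large that (6) holds. For every $v>0$ and $i\in\mathbb N$, the sequence $(\min\{vp_{j+i},1/2\})_j$ is then admissible too.

In the first step we consider points that are not atoms of $\mu$. Apply Lemma 9 to these sequences, sum over the $\gamma$ sectors, and use Lemma 1. For almost every such $x$, almost surely,
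$$\frac1{\kappa_j}\sum_{t\in I_{j-i,a}}Y_t\mathbf 1[X_t\in B(x,vp_j)]\to M^{-i}v\,m(x)\qquad(j\to\infty)$$
for all $i$, all $a\ge0$ and all rational $v>0$.

For $s>0$, the set $\{1\le t\le sM^j\}$ contains the blocks $I_{j-i,a}$ with $1\le a\le sM^i-1$. It is covered by those with $0\le a\le sM^i+1$. Letting $j\to\infty$ and then $i\to\infty$, we obtain
$$\frac1{\kappa_j}\sum_{1\le t\le sM^j}Y_t\mathbf 1[X_t\in B(x,vp_j)]\to sv\,m(x).\tag{14}$$
The left-hand side is monotone in $s$ and $v$, and the limit is continuous. So (14) holds uniformly on compact subsets of $(0,\infty)^2$.

For $M^j\le n<M^{j+1}$ we have $2p_j/(\theta M)\le p_{j+1}\le k_n/n\le cp_j$. Hence (14) implies, for every $v>0$,
$$\frac1{k_n}\sum_{t=1}^nY_t\mathbf 1[X_t\in B(x,vk_n/n)]\to v\,m(x).\tag{15}$$
The same holds with $Y_t$ and $m(x)$ replaced by $1$.

Let $0<\delta<1$. For large $n$, the ball in (15) with $v=1-\delta$ thus contains fewer than $k_n$ sample points, and the ball with $v=1+\delta$ contains more. However ties are broken, the $k_n$ NNs include all sample points of the first ball and lie in the second. Therefore
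$$(1-\delta)m(x)\le\liminf m_n(x)\le\limsup m_n(x)\le(1+\delta)m(x).$$
Letting $\delta\downarrow0$ completes the first step.

In the second step let $x$ be an atom. By the ergodic theorem and $k_n/n\to0$, eventually more than $k_n$ sample points equal $x$. With tie-breaking by indices, $m_n(x)$ is then the average response over the first $k_n$ visits to $x$. Since $k_n\to\infty$, the ergodic theorem shows that it tends to $E(Y\mathbf 1[X=x])/\mu\{x\}=m(x)$.

With purely random tie-breaking, put $\tilde X_t=V_t+3\cdot\mathbf 1[X_t\ne x]$. Adjoining an independent i.i.d. sequence preserves ergodicity. It also preserves $\alpha(n)$: integrating out the $V_t$ turns past and future events into $[0,1]$-valued past and future variables, whose covariance is at most $\alpha(n)$ in absolute value.

So the first step applies to $(\tilde X_t,Y_t)$. Here the covariate has no atoms, its density on $[0,1]$ is $\mu\{x\}$, and the regression function equals $m(x)$ there. By Fubini's theorem, the corresponding estimate satisfies $\tilde m_n(V)\to m(x)$ almost surely. Finally, $m_n(x)=\tilde m_n(V)$ for all large $n$. □

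**Proof of Theorem 2.** With the beta function $\mathrm B$, we have $\rho_\beta=\beta\,\mathrm B(\frac{1+\beta}2,\frac{1+\beta}2)<\beta\,\mathrm B(\frac12,\frac12)=\pi\beta$. Strict log-convexity of $\Gamma$ gives $\rho_\beta<1$.

Define a probability distribution $f$ on $\mathbb N$ by its tails,
$$\sum_{l>i}f(l)=(i+1)^{1-\beta}-i^{1-\beta}=\int_i^{i+1}(1-\beta)s^{-\beta}ds\qquad(i\ge0).$$
Then
$$f(i+j+1)=\int_i^{i+1}\!\!\int_j^{j+1}\beta(1-\beta)(s+t)^{-1-\beta}\,dt\,ds.\tag{16}$$
Let $Q$ be the $\sigma$-finite shift invariant renewal measure on sets $R\subset\mathbb Z$ with gap distribution $f$. Explicitly, the event that $-i$ is the last point $\le0$ and $j+1$ is the first point $\ge1$ has mass $f(i+j+1)$. Given this event, all other gaps are independent with distribution $f$. In particular,
$$Q[0\in R]=1,\qquad Q[R\cap[1,n]\ne\emptyset]=n^{1-\beta}.$$

Take a Poisson process of triples $(R,x,y)$ whose intensity $\Lambda$ is the product of $Q$ and the uniform distributions on $[0,1]$ and $\{-1,1\}$. If exactly one triple has $t\in R$, let $(X_t,Y_t)$ be its mark $(x,y)$. Otherwise put $(X_t,Y_t)=(3,0)$. This sequence is stationary, $\mu[0,1]=1/e$, and $m=0$.

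In the first step we bound the dependence. Let $\varphi_-,\varphi_+\in L_2(Q)$ depend only on $R\cap(-\infty,0]$ and $R\cap[1,\infty)$, respectively. We claim that
$$|\langle\varphi_-,\varphi_+\rangle|\le\rho_\beta\|\varphi_-\|\,\|\varphi_+\|.\tag{17}$$
After averaging over the other gaps, we may assume that $\varphi_-$ depends only on $i$ and $\varphi_+$ only on $j$. Regard them as step functions of $s$ and $t$, and use (16). The Cauchy–Schwarz inequality with the weights $(t/s)^{\pm(\beta-1)/2}$ gives (17), because
$$\int_0^\infty\beta(1-\beta)(s+t)^{-1-\beta}(t/s)^{(\beta-1)/2}dt=\rho_\beta(1-\beta)s^{-\beta}.$$
By integration, (17) remains true if both functions also depend on the mark. On $l$-fold tensor products it holds with $\rho_\beta^l$.

For square integrable functionals of a Poisson process with $\sigma$-finite intensity $\Lambda$, Last and Penrose [15, Theorem 1.1] give
$$\operatorname{Cov}(F,G)=\sum_{l\ge1}\frac1{l!}\langle F_l,G_l\rangle_{L_2(\Lambda^l)}.$$
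Here $F_l$ is the expected $l$-fold difference of $F$ under addition of $l$ points. If $F$ is a function of the observations up to time $0$, then $F_l$ depends only on the marks and past parts of the added points. The analogous statement holds for a function $G$ of the observations from time $1$ on. Hence
$$|\operatorname{Cov}(F,G)|\le\rho_\beta(\operatorname{Var}F\,\operatorname{Var}G)^{1/2}.$$
Taking indicators gives $\alpha(1)\le\rho_\beta/4$. An invariant event belongs, up to null sets, to both $\mathcal F_{\le0}$ and $\mathcal F_{\ge1}$. As $\rho_\beta<1$, it is trivial, so the sequence is ergodic.

In the second step we prove inconsistency at each $x\in[0,1]$. The number $N$ of triples whose set meets $[1,n]$ is Poisson with mean $n^{1-\beta}$. Among them select the one whose location mark is nearest to $x$; given the sets, this is a uniform choice. Let $S$ be the number of times in $[1,n]$ covered by this triple alone, with $S=0$ if $N=0$.

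Given $N\ge1$, the selected set has the law of $Q$ conditioned on meeting $[1,n]$. A gap exceeds $n$ with probability at least $(1-\beta)(n+1)^{-\beta}$. So $S$ is stochastically dominated by a geometric variable with this parameter, and $ES^2=O(n^{2\beta})$.

Further, $E(SN)$ is the expected number of times in $[1,n]$ covered exactly once, which is $n/e$. Since
$$|E\,S(N-n^{1-\beta})|=O(n^{\beta+(1-\beta)/2})=o(n),$$
we get $ES\sim n^\beta/e$. By the Paley–Zygmund inequality, $\liminf_nP[S\ge n^\beta/6]>0$.

Given everything except the signs, $m_n(x)$ is a linear combination of independent random signs. The selected triple has coefficient $\min\{1,S/k_n\}$. For $k_n=O(n^\beta)$ it follows that
$$\liminf_nE\,m_n(x)^2\ge\liminf_nE\min\{1,S/k_n\}^2>0.$$
Since $|m_n(x)|\le1$, the estimate does not converge in probability to $m(x)=0$. □
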